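\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Logarithmic Performance Limits for Obstacle-Free Navigation\\
with an Approximate Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hansson and Wahlberg bound the loss of rollout by $2\eps$ times the hitting time, where $\eps$ is the uniform error of the approximate value function. We determine how far the hitting-time factor can be reduced in minimum-time navigation of a single integrator in $\R^d$, $d\ge2$, without obstacles. The controller knows $\eps$, may use memory, and learns about the target only from approximate values within a fixed radius of its path. Let the initial distance $N$ grow with the other parameters fixed. Rollout attains its linear bound. For deterministic controllers and convex targets, however, the minimax loss is $d^{3/2}\eps\log N$ up to absolute constant factors, and the lower bound already holds for one-point targets. In each fixed dimension the order remains $\eps\log N$ for arbitrary closed targets and for randomized controllers. The upper bounds hold for every $\eps$, including values at which rollout fails to terminate. For half-space targets, the upper bound of order $d^{3/2}\eps\log N$ extends to bounded, independent, zero-mean disturbances.
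\end{abstract}

\section{Introduction}

In a stochastic shortest path problem, cost accumulates without discounting until a terminal state is reached \cite{bt}. Rollout controls such a process by minimizing the stage cost plus an approximate value $V$ of the next state. We call the excess of a controller's cost over the optimal value $V^*$ its \emph{loss}.

Hansson and Wahlberg \cite{hw} show that, if $\|V-V^*\|_\infty\le\eps$, a proper rollout policy loses at most $2\eps\,\E[\tau]$, where $\tau$ is its hitting time. For minimum-time problems with $\eps<1/2$ they obtain $\E[\tau]\le V^*/(1-2\eps)$. Finite examples show that the factor $\E[\tau]$ and the threshold $1/2$ are needed for rollout. These examples do not tell us whether a better controller could avoid the same limitations in robot navigation, the application that motivates their paper.

We answer this question for a robot that moves at speed at most one in $\R^d$, $d\ge2$, without obstacles, toward an unknown target at distance $N$. The controller knows $\eps$, reads $V$ within a fixed radius of its position, and remembers what it has read.

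The principal result is a lower bound. Every deterministic controller loses at least $c\,d^{3/2}\eps\log N-O(1)$ for some one-point target, where $c>0$ is an absolute constant. A controller that reads $V$ only at visited states matches this bound, up to an absolute factor, for all convex targets. Thus the hitting time in the uniform bound can be replaced by its logarithm and by nothing of smaller order. We also prove a lower bound of order $\eps\log N$ for randomized controllers, and an upper bound of that order, with a dimension-dependent factor, for arbitrary closed targets. Disturbances are treated for half-space targets. Rollout itself attains the linear bound of \cite{hw} even when the target is a half-space.

The logarithm has a simple origin. A heading error $\alpha$ costs about $\alpha^2$ per step. To detect it through an error $\eps$, the robot must move sideways by about $\eps/\alpha$. Doing so in $T$ steps costs about $T\alpha^2+\eps^2/(T\alpha^2)$, whose minimum is of order $\eps$ for every $\alpha$. Each halving of the heading error therefore has the same price. We show that for deterministic controllers and convex targets this price is of order $d^{3/2}\eps$, and that it must be paid on the order of $\log N$ times.

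\section{Problem setup and local controllers}\label{sec:setup}

Fix $d\ge2$, $\eps>0$, and a radius $\ell\ge1$. We write $|\cdot|$ for the Euclidean norm, $\Ball(x,r)$ for a closed ball, and $\log$ for the natural logarithm. The letter $B$ denotes a finite constant that may depend on $d,\eps,\ell$ and may change between occurrences. It never depends on the target, on $V$, or on $N$.

The target is a nonempty closed set $K\subset\R^d$. The state space is $\R^d$ together with an absorbing terminal state $t$. If $\dist(x_k,K)>1$, the controller makes a \emph{move}
\[
 x_{k+1}=x_k+u_k,\qquad |u_k|\le1,
\]
at cost $1$. If $\dist(x_k,K)\le1$, the process passes to $t$ at cost $\dist(x_k,K)$. The total cost $J$ is therefore the travel time, and
\[
 V^*(x)=\dist(x,K).
\]
We take $x_0=0$ and $N=V^*(0)\ge2$. The optimal hitting time of $t$ is $\lceil N\rceil$, and the loss is $J-N$. An \emph{instance} consists of $K$ and a measurable function $V$ with $V(t)=0$ and $\|V-V^*\|_\infty\le\eps$.

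A \emph{local controller} chooses $u_k$ from the states $x_0,\dots,x_k$ and the restrictions of $V$ to $\Ball(x_0,\ell),\dots,\Ball(x_k,\ell)$. It knows $d$, $\eps$, and $\ell$, but not $K$. A randomized controller also uses an independent random seed. Our lower bounds allow the controller to know $N$, and our upper bounds do not use this knowledge. Rollout moves to a minimizer of $V$ on $\Ball(x_k,1)$, so it is a local controller.

The \emph{loss of move $k$} is its optimal advantage $1+V^*(x_{k+1})-V^*(x_k)$. It is nonnegative because $V^*$ is $1$-Lipschitz. If the process terminates, the losses of the moves sum to $J-N$. This is the deterministic case of the cost identity in \cite{hw}. Otherwise $J=\infty$. In both cases, if at least $k$ moves are made,
\begin{equation}
 J-N\ge k+V^*(x_k)-N. \label{eq:partial}
\end{equation}

We use two elementary inequalities. For vectors $a\ne0$ and $w$,
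\begin{equation}
 0\le |a+w|-|a|-\frac{a\cdot w}{|a|}\le\frac{|w|^2}{2|a|}. \label{eq:norm}
\end{equation}
The upper bound follows from $2|a||a+w|\le|a|^2+|a+w|^2$. If $|m|^2=1-\alpha^2$ and $|u|\le1$, expanding $|u-m|^2$ gives
\begin{equation}
 1-m\cdot u\ge\tfrac12\bigl(\alpha^2+|u-m|^2\bigr). \label{eq:slack}
\end{equation}

\section{Relation to existing bounds}

\subsection{Rollout and lookahead}
For discounted problems, the loss of a greedy policy is bounded by a multiple of $\eps$ times the effective horizon \cite{sy}. The bounds of \cite{hw} replace that horizon by the visit counts of the implemented policy. In finite-horizon real-time dynamic programming, Efroni, Ghavamzadeh, and Mannor \cite{egm} divide the corresponding error term by the lookahead depth. Under a uniform error bound and at fixed depth, all these estimates are linear in the horizon. They apply to general dynamics, whereas ours use Euclidean geometry.

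\subsection{Search with distance predictions}
An approximate value function can be viewed as a prediction of the distance to the target. Banerjee et al.\ \cite{bcgl} and DePavia, Tani, and Vakilian \cite{dtv} study graph search with such predictions. On some graphs, an excess cost proportional to the largest overestimate times the number of vertices is unavoidable \cite[Thm.~6]{dtv}.

The closest model is that of Cabello and Giannopoulos \cite{cg}. Their searcher in $\R^d$ observes the distance to a point within a factor $c$. They obtain competitive ratio $(5c)^{d+1}$ when $c$ is known, and a lower bound of roughly $(c/4)^{d-1}$ for $c\ge4$. Their upper bound allows a loss linear in $N$, and their lower bound uses errors proportional to the distance. With a bounded additive error, we show that the optimal ratio tends to one and determine the order of the excess.

\subsection{Origins of the techniques}
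Nazarov proved that a curve in $\R^n$ whose convex hull contains a unit ball has length at least of order $n^{3/2}$. His proof appears in the appendix of Ghomi and Wenk \cite{gw}; see \cite{ahks} for the matching construction and \cite{bkk} for a nearly tight lower bound. Lemma~\ref{lem:curve} is his argument in a two-sided form with an explicit constant, and it supplies the exponent $3/2$. It concerns a single scale and gives no growth in $N$. Our lower bound converts loss into the length of a curve in a moving frame. It then applies the lemma at logarithmically many scales while keeping every earlier value of $V$ valid.

Defining an instance while simulating the controller is the resisting-oracle method \cite{ny}. Nested random choices, as in Theorem~\ref{thm:random}, are familiar from online pricing \cite{kl}. Coordinate probes and searches over nets also appear in \cite{cg}. Section~\ref{sec:noise} combines bounding ellipsoids \cite{fh} with the determinant-doubling count of policy changes \cite{aps}. Table~\ref{tab:bounds} lists the resulting bounds.

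\begin{table}[t]
\centering\small
\caption{Worst-case loss in the model of Section~\ref{sec:setup} as $N\to\infty$. A subscript $d$ means that the constants may depend on the dimension.}
\label{tab:bounds}
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
Controller & Targets & Loss & Result\\
\midrule
Rollout, $\eps<1/2$ & Half-spaces & $\sim2\eps N/(1-2\eps)$ & \cite{hw}, Proposition~\ref{prop:rollout}\\
Rollout, $\eps\ge1/2$ & Half-spaces & $\infty$ & Proposition~\ref{prop:rollout}\\
Best deterministic & Points, or convex sets & $\Theta(d^{3/2}\eps\log N)$ & Theorems~\ref{thm:lower}, \ref{thm:upper}\\
Best deterministic or randomized & Closed sets & $\Theta_d(\eps\log N)$ & Theorems~\ref{thm:random}, \ref{thm:upper}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Rollout and memoryless rules lose linearly}

The one-step comparison in \cite{hw} needs only a bounded error, and it shows that each rollout move loses at most $2\eps$. Hence rollout has $J\le N/(1-2\eps)$ when $\eps<1/2$. The absence of obstacles does not improve this factor.

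\begin{proposition}[Rollout in empty space]\label{prop:rollout}
For every $0<a<\min\{2\eps,1\}$ there is an instance with a half-space target on which rollout has $J\ge(N-1)/(1-a)$. If $\eps>1/2$, there is one on which rollout never terminates.
\end{proposition}

\begin{proof}
Take unit vectors $\theta,v$ with $\theta\cdot v=1-a$, and let $K=\{y:\theta\cdot y\ge N\}$. Mark the points $kv$, $k=0,1,\dots$. Put $V=V^*-\eps$ at marked points and $V=V^*+\eps$ at all other points of $\R^d$.

Let $x$ be marked with $V^*(x)>1$. Then $V(x+v)=V^*(x)-1+a-\eps$. Every unmarked successor has value at least $V^*(x)-1+\eps$, which is larger. The only other possible marked successors are $x$ and $x-v$, and their values are larger because $a<1$. Thus rollout always applies $v$ and needs at least $(N-1)/(1-a)$ moves. If $\eps>1/2$, take $a=1$. Rollout then stays on marked points, all of which have distance $N$ from $K$.
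\end{proof}

Call a deterministic local controller a \emph{memoryless difference rule} if its control is a fixed function of the map $y\mapsto V(x_k+y)-V(x_k)$ on $\Ball(0,\ell)$. Examples are steering toward the smallest visible value and descending a local average of $V$.

\begin{proposition}[Memoryless difference rules]\label{prop:memoryless}
Let $\beta=\min\{\eps/\ell,1/2\}$. Every memoryless difference rule has $J\ge(N-\ell)/\sqrt{1-\beta^2}$ on some instance with a half-space target.
\end{proposition}

\begin{proof}
Choose $m$ with $|m|^2=1-\beta^2$, and let $u$ be the rule's response to $y\mapsto-m\cdot y$. Choose a unit vector $\zeta\perp u$ with $\zeta\cdot m\ge0$. Since $|m+\beta\zeta|\ge1$, the vector $\theta=m+s\zeta$ has unit length for some $s\in(0,\beta]$.

Let $K=\{y:\theta\cdot y\ge N\}$. Put $V(y)=\max\{N-m\cdot y,0\}$ within distance $\ell$ of $\R u$, and $V=V^*$ elsewhere. The error is at most $\beta\ell\le\eps$. The rule applies $u$ as long as $V^*(x_k)>\ell$, and each such move reduces $V^*$ by $\theta\cdot u=m\cdot u\le\sqrt{1-\beta^2}$.
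\end{proof}

\section{The hitting-time dependence cannot be removed}

We now allow arbitrary memory. The hard instances have a target of one of the two forms
\begin{equation}
 K=\{N\theta\}\qquad\text{or}\qquad K=\{y:\theta\cdot y\ge N\},\qquad|\theta|=1. \label{eq:targets}
\end{equation}
For either form, \eqref{eq:norm} gives
\begin{equation}
 0\le V^*(y)-(N-\theta\cdot y)\le\frac{|y|^2}{2N}\qquad\text{for }|y|\le N. \label{eq:flat}
\end{equation}

\subsection{Deterministic controllers}

\begin{lemma}[A direction almost orthogonal to a curve; after Nazarov \cite{gw}]\label{lem:curve}
Let $E\subset\R^d$ be a subspace of dimension $d-1$. For every curve in $\R^d$ that starts at $0$ and has length at most $L$, there is a unit vector $\zeta\in E$ such that $|\zeta\cdot y|\le60L/d^{3/2}$ at every point $y$ of the curve.
\end{lemma}

\begin{proof}
By scaling, let $L=1$ and let the curve be a $1$-Lipschitz map $\gamma$ on $[0,1]$. Put $p=\lceil d/2\rceil$ and $h=\lfloor d/2\rfloor$, so that $h\ge d/3$ and $p\le2h$. Choose an $h$-dimensional subspace $H\subset E$ orthogonal to $\gamma(i/p)$ for $1\le i<p$.

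For $s\in[0,1)$, let $s_\nu$ be $s$ rounded down to a multiple of $2^{-\nu}/p$. Then
\[
 \gamma(s)=\gamma(s_0)+\sum_{\nu\ge1}\bigl(\gamma(s_\nu)-\gamma(s_{\nu-1})\bigr),
\]
and $\gamma(s_0)\perp H$. The term of level $\nu$ is either zero or one of $p2^{\nu-1}$ fixed vectors of norm at most $2^{-\nu}/p$.

Let $g$ be a standard Gaussian vector in $H$. Let $\mathcal A$ be the event that $|g\cdot a|\le4\nu2^{-\nu}/p$ for every $\nu$ and every vector $a$ of level $\nu$. Each such condition has probability at least $1-\exp(-8\nu^2)$. \v{S}id\'ak's inequality \cite{sidak} states that the standard Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. It extends to countably many slabs by continuity of measure. Hence
\[
 \Pp(\mathcal A)\ge\exp\Bigl(-p\sum_{\nu\ge1}2^{\nu}\exp(-8\nu^2)\Bigr)\ge\exp(-h/100).
\]
On the other hand, Markov's inequality gives
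\[
 \Pp(|g|^2\le h/4)\le\exp(3h/8)\,\E\exp(-3|g|^2/2)=\exp(3h/8)\,2^{-h}\le\exp(-h/4).
\]
Thus some $g$ in $\mathcal A$ has $|g|>\sqrt h/2$. It satisfies $|g\cdot\gamma(s)|\le\sum_\nu4\nu2^{-\nu}/p=8/p$ for $s<1$, and by continuity for $s=1$. The vector $\zeta=g/|g|$ gives the bound $16/(p\sqrt h)\le32\sqrt3/d^{3/2}$.
\end{proof}

\begin{theorem}[Lower bound for deterministic controllers]\label{thm:lower}
For every deterministic local controller and every $N\ge2$, there is an instance with a one-point target at distance $N$ on which
\begin{equation}
 J-N\ge10^{-5}d^{3/2}\eps\log N-B. \label{eq:lower}
\end{equation}
The constant $B$ does not depend on the controller. The same statement holds with a half-space target.
\end{theorem}

\begin{proof}
Put
\[
 \Lambda=10^{-4}d^{3/2}\eps,\qquad
 \alpha_0=\min\Bigl\{\frac12,\frac\Lambda2,\frac{\eps}{8\ell}\Bigr\}.
\]
Let $S$ be the largest positive integer such that
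\begin{equation}
 \rho:=\ell+16^S\Lambda/\alpha_0^2\le\min\bigl\{\sqrt{\eps N/2},\,N/2\bigr\}. \label{eq:rho}
\end{equation}
If there is none, then $N\le B$ and \eqref{eq:lower} follows from $J\ge N$. Otherwise $S\ge\log N/\log256-B$. Set $\alpha_j=4^{-j}\alpha_0$ for $j<S$, and $\alpha_S=0$.

\emph{Stages.} We simulate the controller without termination and construct vectors $m_0,\dots,m_S$ with
\[
 |m_j|^2=1-\alpha_j^2,\qquad|m_{j+1}-m_j|\le\alpha_j.
\]
In particular, $|m_j-m_i|\le2\alpha_i$ for $j\ge i$. The vector $m_0$ is arbitrary subject to its norm.

Stage $j\in\{0,\dots,S-1\}$ consists of the moves $k_j\le k<k_{j+1}$, where $k_0=0$. Before such a move, every point $y\in\Ball(x_k,\ell)$ that has no value yet is given the value
\[
 V(y)=N-m_j\cdot y.
\]
Assigned values are never changed. The stage ends with the first move after which
\begin{equation}
 \sum_{k_j\le k<k_{j+1}}(1-m_j\cdot u_k)\ge\Lambda. \label{eq:stage}
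\end{equation}
By \eqref{eq:slack}, it has at most $2\Lambda/\alpha_j^2+1\le3\Lambda/\alpha_j^2$ moves. Consequently all simulated states and all assigned points lie in $\Ball(0,\rho)$.

\emph{Length in a moving frame.} Suppose that stage $j$ has ended, and let move $k$ belong to a stage $i\le j$. The inequality $\alpha(s+2\alpha)\le\frac52(\alpha^2+s^2)$ and \eqref{eq:slack} give
\[
 |u_k-m_j|\le|u_k-m_i|+2\alpha_i\le\frac5{\alpha_i}(1-m_i\cdot u_k).
\]
Summed over all but the last move of stage $i$, the right-hand side is at most $5\Lambda/\alpha_i$. For the last move, $|u_k-m_j|\le2\le\Lambda/\alpha_i$. Therefore the polygonal curve $\Gamma_i$ through the points
\[
 x_k-km_j,\qquad0\le k\le k_{i+1},
\]
has length at most $6\Lambda(\alpha_0^{-1}+\dots+\alpha_i^{-1})\le8\Lambda/\alpha_i$.

\emph{Choice of $m_{j+1}$.} Form one curve by traversing each dilated curve $2^{j-i}\Gamma_i$, $0\le i\le j$, from the origin and back. Its length is at most
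\[
 \sum_{i\le j}2\cdot2^{j-i}\cdot\frac{8\Lambda}{4^{j-i}\alpha_j}\le\frac{32\Lambda}{\alpha_j}.
\]
Lemma~\ref{lem:curve} with $E=m_j^\perp$ provides a unit vector $\zeta_j\perp m_j$ such that
\begin{equation}
 \alpha_j|\zeta_j\cdot x_k|\le2^{i-j}\,\frac{1920\Lambda}{d^{3/2}}\le2^{i-j}\,\frac\eps5
 \qquad(i\le j,\ k\le k_{i+1}). \label{eq:hidden}
\end{equation}
Changing the sign of $\zeta_j$ if necessary, we also arrange that
\begin{equation}
 \zeta_j\cdot x_{k_{j+1}}\le0. \label{eq:sign}
\end{equation}
Define $m_{j+1}=m_j+(\alpha_j^2-\alpha_{j+1}^2)^{1/2}\zeta_j$. This vector has the two required properties.

\emph{Accuracy.} After the last stage, let $\theta=m_S$, which is a unit vector. Choose either target in \eqref{eq:targets} and put $V=V^*$ at all unassigned points. Suppose that $y$ was assigned before move $k$ of stage $i$. Summing \eqref{eq:hidden} over $j\ge i$ gives
\[
 |(\theta-m_i)\cdot y|\le|(\theta-m_i)\cdot x_k|+2\alpha_i\ell\le\frac{2\eps}5+\frac\eps4.
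\]
By \eqref{eq:flat} and \eqref{eq:rho}, $V^*(y)$ differs from $N-\theta\cdot y$ by at most $\eps/4$. Hence $\|V-V^*\|_\infty\le\eps$. All simulated states have distance at least $N/2\ge\rho>1$ from $K$. The actual run on this instance therefore agrees with the simulation through time $k_S$.

\emph{Loss.} By \eqref{eq:partial} and \eqref{eq:flat}, $J-N\ge k_S-\theta\cdot x_{k_S}$. Writing $\theta=m_i+\sum_{j\ge i}(m_{j+1}-m_j)$ during stage $i$ and exchanging the sums gives
\[
 k_S-\theta\cdot x_{k_S}
 =\sum_{i<S}\ \sum_{k_i\le k<k_{i+1}}(1-m_i\cdot u_k)
 -\sum_{j<S}(m_{j+1}-m_j)\cdot x_{k_{j+1}}.
\]
This is at least $S\Lambda$ by \eqref{eq:stage} and \eqref{eq:sign}. Since $\log256<10$, \eqref{eq:lower} follows.
\end{proof}

During stage $j$, the newly revealed values have slope less than one, so every control appears to lose. The missing part of the slope is placed in directions that the path has barely explored. The dilations $2^{j-i}$ make the resulting corrections to any one assigned value summable. As a result, a single error allowance $\eps$ suffices for all $S$ stages.

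\subsection{Randomized controllers}

The preceding instance depends on the realized path. The next construction fixes a distribution of instances in advance. It retains the logarithm but not the factor $d^{3/2}$.

\begin{theorem}[Lower bound for randomized controllers]\label{thm:random}
For every randomized local controller and every $N\ge2$, there is an instance with a one-point target at distance $N$ on which
\[
 \E[J]-N\ge\frac{\eps}{2000}\log N-B.
\]
The constant $B$ does not depend on the controller.
\end{theorem}

\begin{proof}
Let $\alpha_0=\min\{1/2,\eps/(32\ell)\}$ and $\alpha_j=4^{-j}\alpha_0$. Let $S$ be the largest positive integer with $\rho:=16^S\eps/\alpha_0^2\le\min\{\sqrt{\eps N},N/2\}$. As before, we may assume that it exists. Then $\rho>1$ and $S\ge\log N/\log256-B$.

\emph{Instances.} Draw independent uniform signs $s_0,\dots,s_{S-1}$. In a fixed coordinate plane, let $e_j$ be the unit vector at angle $\sum_{i<j}s_i\alpha_i$, and let $e_j'$ be its rotation by $\pi/2$. Set $\theta=e_S$ and $K=\{N\theta\}$. For $j<S$,
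\begin{equation}
 \theta=\cos\delta_j\,e_j+\sin\delta_j\,e_j',\qquad
 \tfrac23\alpha_j\le s_j\delta_j\le\tfrac43\alpha_j. \label{eq:delta}
\end{equation}
Let $Q_j$ be the orthogonal projection of $\R^d$ onto $e_j^\perp$, and define the norm
\[
 \|y\|_j=\alpha_j^2|y|+\alpha_j|Q_jy|.
\]
From $|Q_{j+1}y|\le|Q_jy|+\alpha_j|y|$ and \eqref{eq:delta} we get
\begin{equation}
 \|y\|_{j+1}\le\tfrac13\|y\|_j,\qquad|(\theta-e_j)\cdot y|\le2\|y\|_j. \label{eq:nested}
\end{equation}
The sets $D_j=\{y:\|y\|_j\le\eps/4\}$, $j<S$, increase with $j$ and lie in $\Ball(0,\rho)$. Put $V(y)=N-e_j\cdot y$ for the least $j$ with $y\in D_j$, and put $V=V^*$ outside $D_{S-1}$. By \eqref{eq:flat} and \eqref{eq:nested}, the error is at most $\eps/2+\eps/2$. The restriction of $V$ to $D_j$ depends only on $s_0,\dots,s_{j-1}$.

\emph{Information.} Fix the controller's seed. Let $k_j$ be the first time at which $\|x_k\|_j\ge\eps/8$, and put $k_{-1}=0$. Termination is impossible inside $D_j$. If some $k_j$ is infinite for some choice of signs, the average loss over the signs is infinite. Assume therefore that all $k_j$ are finite.

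Vectors of length at most $\ell$ have $\|\cdot\|_j\le2\alpha_0\ell\le\eps/16$. Thus every point read before time $k_j$ lies in $D_j$, and the path through time $k_j$ is a function of $s_0,\dots,s_{j-1}$. Moreover, $\|x_k\|_j\le3\eps/16$ for $k\le k_j$, so $\|x_k\|_{j+1}\le\eps/16$ for these $k$. It follows that the times $k_j$ increase, and that $\Delta_j=x_{k_j}-x_{k_{j-1}}$ is independent of $s_j$ and satisfies $\|\Delta_j\|_j\ge\eps/16$.

\emph{Loss.} By \eqref{eq:partial} and \eqref{eq:flat},
\[
 J-N\ge\sum_{j<S}\bigl(|\Delta_j|-\theta\cdot\Delta_j\bigr),
\]
and every summand is nonnegative. Given the earlier signs, $s_j\,e_j'\cdot\Delta_j\le0$ with probability at least $1/2$. On this event $\theta\cdot\Delta_j\le m\cdot\Delta_j$, where $m=\cos\delta_j\,e_j$. Apply \eqref{eq:slack} with $u=\Delta_j/|\Delta_j|$. Since $|\sin\delta_j|\ge\alpha_j/2$ and $|u-m|\ge|Q_ju|$, the summand is at least
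\[
 \frac{|\Delta_j|}2\Bigl(\frac{\alpha_j^2}4+|Q_ju|^2\Bigr)
 \ge\frac{|\Delta_j|}{10}\bigl(\alpha_j^2+\alpha_j|Q_ju|\bigr)
 =\frac{\|\Delta_j\|_j}{10}\ge\frac\eps{160}.
\]
The average loss over the signs is therefore at least $S\eps/320$ for every seed. Averaging over the seed, some fixed choice of signs has at least this expected loss. Finally, $320\log256<2000$.
\end{proof}

\begin{remark}[Smooth approximations]\label{rem:smooth}
Both lower bounds hold, with the leading constants halved, when $V$ must be infinitely differentiable on $\R^d$. Indeed, convolving a function of error $\eps/2$ with a smooth probability density supported in $\Ball(0,\eps/2)$ gives a smooth function of error at most $\eps$, because $V^*$ is $1$-Lipschitz. A controller of radius $\ell$ applied to the convolution is a controller of radius $\ell+\eps/2$ applied to the original function.
\end{remark}

\section{Tightness of the lower bounds}

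An \emph{optimal direction} at $x\notin K$ is a unit vector pointing from $x$ to a nearest point of $K$. A unit vector is an \emph{$\alpha$-bearing} at $x$ if it lies within distance $\alpha$ of an optimal direction. A \emph{leg} $(v,T)$ consists of $T$ moves with the same unit control $v$. If it starts at $x$, its loss and its measured loss are
\[
 \lambda=T+V^*(x+Tv)-V^*(x),\qquad\hat\lambda=T+V(x+Tv)-V(x).
\]
They satisfy $|\hat\lambda-\lambda|\le2\eps$, however long the leg is.

\begin{lemma}[Loss and direction]\label{lem:geometry}
Let $r=V^*(x)>0$, and let $n$ be an optimal direction at $x$.
\begin{enumerate}
\item[(a)] A sequence of $s\le r/2$ moves from $x$ with unit controls $v_1,\dots,v_s$ has total loss at most $\sum_k|v_k-n|^2$.
\item[(b)] If a leg $(v,T)$ from $x$ has $T\le r/2$ and loss $\lambda$, then $v$ is a $2\sqrt{\lambda/T}$-bearing at its endpoint.
\item[(c)] If $K$ is convex, each $y\notin K$ has a unique optimal direction $n(y)=-\nabla V^*(y)$. For $|v|=1$ and $0\le s<r$,
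\[
 |n(x+sv)-n(x)|\le\frac{s\,|v-n(x)|}{r-s}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $w=\sum_k(n-v_k)$ and $D=\sum_k|v_k-n|^2$. Then $n\cdot w=D/2$ and $|w|^2\le sD\le(r-s)D$. The vector from the final state to $x+rn\in K$ is $(r-s)n+w$. By \eqref{eq:norm}, its norm is at most $r-s+D$.

(b) Let $n'$ be an optimal direction at the endpoint, and let $r'\ge T$ be the distance from that point to $K$. Then
\[
 r\le|Tv+r'n'|=\bigl((T+r')^2-Tr'|v-n'|^2\bigr)^{1/2}\le T+r'-\frac T4|v-n'|^2.
\]
Hence $\lambda=T+r'-r\ge T|v-n'|^2/4$.

(c) Uniqueness and the gradient formula are standard properties of the projection $P$ onto a closed convex set. So is the fact that $y\mapsto P(y)-y$ is $1$-Lipschitz. The value of this map at $x+sn$ is $a=(r-s)n$. Its value $a'$ at $x+sv$ has norm at least $r-s$, and $|a-a'|\le s|v-n|$. The claim follows from
\[
 |a-a'|^2\ge|a||a'|\,\bigl|a/|a|-a'/|a'|\bigr|^2.\qedhere
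\]
\end{proof}

Parts (a) and (b) need no convexity. Together they allow the controller to test a direction by following it and reading $V$ at the two ends. For the rest of this section, put
\[
 \bar\alpha=\min\{1/4,\sqrt\eps\},\qquad
 \kappa=\begin{cases}10^5d^{3/2}&\text{for the class of convex targets},\\
 16\cdot2000^{65^d}&\text{for the class of all closed targets}.\end{cases}
\]

\begin{lemma}[Refining a bearing]\label{lem:refine}
Let $0<\alpha\le\bar\alpha$ and $h=\kappa\eps/\alpha^2$. Suppose that the controller has an $\alpha$-bearing $e$ at $x$, and that $V^*(x)\ge h$. Using at most $h/4$ moves and losing at most $\kappa\eps$, it can obtain an $(\alpha/4)$-bearing at its new position. It reads $V$ only at visited states.
\end{lemma}

\begin{proof}
Let $r=V^*(x)$, and let $n$ be an optimal direction at $x$ with $|e-n|\le\alpha$. Note that $\eps/\alpha^2\ge1$. During $h/4$ moves the distance to $K$ stays at least $3r/4>1$, so the process does not terminate.

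\emph{Convex targets.} Take an orthonormal basis $e_1,\dots,e_{d-1}$ of $e^\perp$, and put
\[
 T=\bigl\lceil20\sqrt d\,\eps/\alpha^2\bigr\rceil\le21\sqrt d\,\eps/\alpha^2,\qquad
 v_i^\pm=\sqrt{1-\alpha^2}\,e\pm\alpha e_i.
\]
For $i=1,\dots,d-1$, perform the legs $(v_i^+,T)$ and $(v_i^-,T)$. This takes at most $42d^{3/2}\eps/\alpha^2\le h/4$ moves. Since $|v_i^\pm-n|\le3\alpha$, Lemma~\ref{lem:geometry}(a) bounds the loss by $378d^{3/2}\eps\le\kappa\eps$.

Let $\omega=8\alpha T/r$, so that $\omega\le\alpha/(500d)$. If the optimal direction at the start of a leg is within $\alpha$ of $n$, Lemma~\ref{lem:geometry}(c) shows that it stays within $\omega$ of its starting value during that leg. By induction, it stays within $2d\omega\le\alpha/250$ of $n$ along the whole polygonal path.

Let $n_i$ be the optimal direction at the start of pair $i$, and let $n_d$ be the one at the final state. Along pair $i$ we have $|n(y)-n_i|\le2\omega$ and $|v_i^\pm-n(y)|\le4\alpha$. The loss of a leg with control $v$ is the integral of $1-v\cdot n(y)=\frac12|v-n(y)|^2$ along it. The losses of the two legs therefore satisfy
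\[
 \bigl|\lambda_i^\pm-T(1-v_i^\pm\cdot n_i)\bigr|\le8T\alpha\omega.
\]
The controller computes $g_i=(\hat\lambda_i^--\hat\lambda_i^+)/(2T\alpha)$, and we obtain
\[
 |g_i-e_i\cdot n_i|\le8\omega+\frac{2\eps}{T\alpha}\le8\omega+\frac{\alpha}{10\sqrt d}.
\]

These coordinates refer to different positions. Let $\Pi_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$. Then
\[
 \Bigl|\sum_{i<d}\bigl(e_i\cdot(n_i-n_d)\bigr)e_i\Bigr|
 =\Bigl|\sum_{j<d}\Pi_j(n_j-n_{j+1})\Bigr|\le2d\omega.
\]
Consequently $g=\sum_ig_ie_i$ satisfies
\[
 |g-\Pi_{d-1}n_d|\le8\sqrt d\,\omega+\frac\alpha{10}+2d\omega\le\frac\alpha8.
\]
Both vectors lie in the ball of radius $1/2$ in $e^\perp$. On that ball, the map $y\mapsto y+\sqrt{1-|y|^2}\,e$ is $2$-Lipschitz. It sends $\Pi_{d-1}n_d$ to $n_d$, because $n_d\cdot e>0$. Its value at $g$ is therefore an $(\alpha/4)$-bearing.

\emph{Closed targets.} Let $v_1,\dots,v_q$ be a maximal $(\alpha/32)$-separated set of unit vectors within distance $\alpha$ of $e$. Comparing volumes gives $q\le65^d$. Put $T_i=2000^i\lceil\eps/\alpha^2\rceil$, so that $2\eps\le T_i\alpha^2/256$. Perform the legs $(v_i,T_i)$ in order, and stop after the first one with $\hat\lambda_i\le T_i\alpha^2/128$. This takes at most $4\cdot2000^q\eps/\alpha^2\le h/4$ moves. Since $|v_i-n|\le2\alpha$, the loss is at most $\alpha^2h=\kappa\eps$.

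Some index $i$ has $|v_i-n|\le\alpha/32$. If leg $i$ is performed, its loss is at most the total loss of the first $i$ legs. Lemma~\ref{lem:geometry}(a) then gives
\[
 \lambda_i\le T_i\alpha^2\Bigl(\frac1{1024}+\frac4{1999}\Bigr)\le\frac{T_i\alpha^2}{256}.
\]
Thus some leg passes the test. A leg $j$ that passes has $\lambda_j\le T_j\alpha^2/64$, so $v_j$ is an $(\alpha/4)$-bearing by Lemma~\ref{lem:geometry}(b).
\end{proof}

The bound on the loss does not depend on $\alpha$. It remains to show that a logarithmic number of refinements suffices for the whole trip.

\begin{theorem}[Logarithmic upper bound]\label{thm:upper}
For each of the two target classes and every $\eps>0$, there is a deterministic local controller that reads $V$ only at visited states, does not know $N$, terminates on every instance in the class, and satisfies
\[
 J-N\le42\kappa\eps\log N+B.
\]
\end{theorem}

\begin{proof}
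Put $h_0=\kappa\eps/\bar\alpha^2$, so that $h_0\ge\max\{\kappa,16\kappa\eps\}$. Say that a bearing has \emph{range} $h$ if it is a $\sqrt{\kappa\eps/h}$-bearing. It then also has every smaller range. The controller performs an initialization, a sequence of rounds, and a final search.

\emph{Final search.} At the origin, and before each round, the controller checks whether $V(x)-\eps<h_0$. If so, $K$ meets $\Ball(x,h_0+2\eps)$. The controller then visits a translate of a fixed finite set that comes within distance $1$ of every point of this ball. The process terminates at an additional cost of at most $B$.

\emph{Initialization.} Otherwise $N\ge h_0$. Put $T=\lceil12\eps/\bar\alpha^2\rceil\le N/2$. Fix a finite set of unit vectors that comes within distance $\eps/T$ of every unit vector. For each member $v$, go to $Tv$, read $V$, and return. Then perform the leg $(v,T)$ with the smallest reading. One of the tested legs has loss at most $\eps$, so the selected leg has loss at most $3\eps$. By Lemma~\ref{lem:geometry}(b), $v$ has range $h_0$ at its endpoint. The initialization costs at most $B$ and ends with $V^*\le N$.

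\emph{One round.} A round with parameter $h$ starts with a bearing of range $h$, where $h_0\le h\le V^*(x)$. Let $\alpha=\sqrt{\kappa\eps/h}$. The controller applies Lemma~\ref{lem:refine} and follows the new bearing for $T'=\lfloor h/4\rfloor$ moves. This leg starts at distance at least $3h/4$ from $K$. By Lemma~\ref{lem:geometry}(a), it loses at most $T'\alpha^2/16\le\kappa\eps$. By part (b), it ends with an $(\alpha/2)$-bearing, which has range $4h$.

The round thus loses at most $2\kappa\eps$, and it reduces $V^*$ by at least
\[
 \lfloor h/4\rfloor-2\kappa\eps\ge h/8-1\ge h/10.
\]
Unless the final search begins at the new state $x'$, the next round has parameter $\min\{4h,V(x')-\eps\}$, which meets the requirements. The first round has parameter $h_0$.

\emph{Number of rounds.} Call a round \emph{capped} if its parameter is $h=V(x)-\eps$. Before the first capped round, the parameters are $h_0,4h_0,\dots$ and do not exceed $N$. There are at most $1+\log N$ such rounds.

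In a capped round, $V^*(x)\le h+2\eps\le2h$. The round therefore reduces $V^*$ to at most $19/20$ of its value. The next round, if any, is also capped, since $V(x')-\eps\le V^*(x')\le4h$. Every round starts with $V^*\ge1$, so there are at most $1+20\log N$ capped rounds. The total loss is at most $2\kappa\eps(2+21\log N)+B$.
\end{proof}

For a class of targets and a class of controllers, the \emph{minimax loss} $R(N)$ is the infimum over controllers of the supremum of $\E[J]-N$ over instances with initial distance $N$.

\begin{corollary}[Minimax loss]\label{cor:minimax}
There are absolute constants $c,C>0$ such that, for all fixed $d\ge2$, $\eps>0$, and $\ell\ge1$, the minimax loss of deterministic local controllers over one-point targets, over half-spaces, or over all convex targets satisfies
\[
 c\,d^{3/2}\eps\le\liminf_{N\to\infty}\frac{R(N)}{\log N}
 \le\limsup_{N\to\infty}\frac{R(N)}{\log N}\le C\,d^{3/2}\eps.
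\]
Over all closed targets, for deterministic or randomized local controllers, both limits lie between $c\,\eps$ and $C_d\,\eps$, where $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:random} with Theorem~\ref{thm:upper}.
\end{proof}

\section{Bounded disturbances and half-space targets}\label{sec:noise}

The preceding controller follows prescribed legs exactly. For half-space targets, a different controller gives the same order under disturbances. Let
\[
 x_{k+1}=x_k+u_k+w_k,\qquad K=\{y:\theta\cdot y\ge N\},\qquad|\theta|=1,
\]
where the $w_k$ are independent and identically distributed, $\E[w_k]=0$, and $|w_k|\le b$. Take $\ell=1+b$, so that the controller can read $V$ at every possible successor. The process now passes to $t$, at cost $\dist(x_k,K)$, once this distance is at most $\ell$.

Let $\sigma$ be the number of moves. At the origin, and on the ball visible before any move, $\dist(y,K)=N-\theta\cdot y$. If $\E[\sigma]<\infty$, optional stopping gives $\E[J]-N=\E\sum_{k<\sigma}(1-\theta\cdot u_k)\ge0$. The control $u_k\equiv\theta$ has $\E[\sigma]\le N$ and attains equality. Hence $V^*$ is still the distance to $K$.

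\begin{theorem}[Upper bound under disturbances]\label{thm:noise}
In this model there is a deterministic local controller, independent of $\theta$, $N$, and the disturbance law, that terminates almost surely on every instance and satisfies
\[
 \E[J]-N\le64\,d^{3/2}\eps\log N+B.
\]
\end{theorem}

\begin{proof}
The controller keeps a list of recorded points, initially empty, and a matrix $M$, initially $\eps^2I$. Let $\Theta$ be the set of unit vectors $\vartheta$ such that $|V(0)-V(y)-\vartheta\cdot y|\le2\eps$ for every recorded $y$. This set is compact and contains $\theta$.

Before move $k$, the controller repeats the following update while some $y\in\Ball(x_k,\ell)$ has $y^\top M^{-1}y>7$. It records the first such $y$ in a fixed enumeration of $\mathbb Q^d$ and replaces $M$ by $(1-1/d)M+yy^\top$. When no such point remains, it takes $u_k$ to be the lexicographically least element of $\Theta$.

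\emph{Number of updates.} Each update multiplies $\det M$ by at least $8(1-1/d)^d\ge2$. Points recorded for the first $s$ moves have norm at most $\ell s$, so the eigenvalues of $M$ stay at most $\max\{\eps^2,d\ell^2s^2\}$. The number of these updates is therefore at most
\[
 Z(s)=2d\log_2\bigl(1+\sqrt d\,\ell s/\eps\bigr).
\]
In particular, each update loop ends.

\emph{Prediction error.} Every $\vartheta\in\Theta$ has $|(\vartheta-\theta)\cdot y|\le4\eps$ at recorded points. Induction over the updates gives $(\vartheta-\theta)^\top M(\vartheta-\theta)\le16d\eps^2$. When move $k$ is chosen, $y^\top M^{-1}y\le7$ throughout $\Ball(x_k,\ell)$. By the Cauchy--Schwarz inequality,
\begin{equation}
 |(u_k-\theta)\cdot y|\le\sqrt{112d}\,\eps\le11\sqrt d\,\eps
 \qquad\text{for }y\in\{x_k,x_{k+1}\}. \label{eq:predict}
\end{equation}

\emph{Loss.} Fix an integer $n$ and let $s=\sigma\wedge n$. Since $|u_k|=1$ and $w_k$ has conditional mean zero,
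\[
 \E[s+V^*(x_s)]-N=\E\sum_{k<s}(u_k-\theta)\cdot(x_{k+1}-x_k).
\]
The moves split into at most $1+Z(s)$ intervals of constant control. On each interval the sum telescopes, and \eqref{eq:predict} bounds it by $22\sqrt d\,\eps$. As $Z$ is concave,
\[
 \E[s+V^*(x_s)]-N\le22\sqrt d\,\eps\bigl(1+Z(\E[s])\bigr).
\]
The right-hand side is at most $\E[s]/2+B$. Hence $\E[s]\le2N+B$ for all $n$, and $\sigma<\infty$ almost surely. Substitute this bound into $Z$ and apply Fatou's lemma as $n\to\infty$. The result follows because $44/\log2<64$.
\end{proof}

The case $b=0$ is covered by Theorem~\ref{thm:lower}. The order $d^{3/2}\eps\log N$ therefore cannot be improved uniformly over the disturbance models of this section.

\section{Implications, scope, and limitations}

\subsection{Why memory changes the order}
Rollout compares values one step apart, so it can be misled by almost $2\eps$ at every move. A controller with memory compares values at the two ends of a long leg and faces the same uncertainty only once. Lemma~\ref{lem:geometry} turns this measurement into information about the direction to follow. The threshold $\eps=1/2$ disappears for the same reason, since a sufficiently long leg overcomes any fixed error.

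\subsection{Fixed lookahead does not change the order}
The radius $\ell$ enters the lower bounds only through the additive constant, while Theorem~\ref{thm:upper} uses no lookahead. In particular, multistep rollout of any fixed depth, with or without commitment to its plans, cannot achieve a loss of smaller order than $\eps\log N$. By Remark~\ref{rem:smooth}, requiring $V$ to be smooth does not remove the logarithm either.

\subsection{Limitations}
The upper bounds use single-integrator dynamics, the absence of obstacles, and a known bound $\eps$. They do not improve the bounds of \cite{hw} for general stochastic shortest path problems. The constants have not been optimized. The additive term $B$ includes exhaustive searches, so Corollary~\ref{cor:minimax} describes large $N$ with the other parameters fixed.

The dependence on $d$ is determined only for deterministic controllers and convex targets. For arbitrary closed targets our upper constant is doubly exponential in $d$, and for randomized controllers our lower constant does not grow with $d$. Under disturbances we treat only half-space targets, and we prove no lower bound for a prescribed nonzero disturbance law.

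\section{Discussion and conclusions}

In obstacle-free navigation, the linear loss of rollout comes from the decision rule. The approximate values available to rollout suffice for a logarithmic loss, whatever the closed target and however large the known error bound. They do not suffice for a bounded loss, even with memory, randomization, and any fixed lookahead.

For deterministic controllers and convex targets, the best possible replacement for $2\eps\,\E[\tau]$ has order $d^{3/2}\eps\log N$. It remains open whether randomization lowers the exponent $3/2$, and whether nonconvex targets raise it.

\end{document}
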